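\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathptmx}
\newcommand{\N}{{\mathbf{N}}}
\newcommand{\Z}{{\mathbf{Z}}}
\newcommand{\C}{{\mathbf{C}}}
\newcommand{\R}{{\mathbf{R}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{rem}{Remark}[section]

\title{Simultaneous approximate tracking for the many-body Coulomb Schr\"odinger equation: the critical Sobolev exponent is $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N\geq2$ identical particles in $\R^3$ with pair interaction $|x|^{-\beta}$, $0<\beta\leq1$, driven by a common external potential of unrestricted size. For $0\leq s<\beta/3$, every continuous curve of normalized bosonic or fermionic states in $H^s$ is a uniform limit in $H^s$ of solutions, in modulus and phase and without change of time. The initial state is approximated along with the curve. The result extends to finite families of curves compatible with unitarity and permutation symmetry, and one scalar control with a generic continuous profile suffices. For $s\geq\beta/3$ it fails, even if changes of time are allowed. The obstruction is a balance law for entanglement that does not involve the control. For the Coulomb interaction the threshold is therefore exactly $1/3$.
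\end{abstract}

\section{Introduction}
\subsection{Physical context}

The wave function of $N\geq2$ identical particles in an external electric field obeys
\begin{equation}\label{main}
i\partial_t\psi=\sum_{j=1}^N\big(-\Delta_j+V(x_j)+v(t,x_j)\big)\psi+\sum_{j<l}|x_j-x_l|^{-\beta}\psi,\qquad x_j\in\R^3 .
\end{equation}
The potential $V$ is given, and $v$ is the control. When $\beta=1$ and $V$ is the attraction of fixed nuclei, (\ref{main}) governs the electrons of an atom or a molecule. The tracking problem asks which curves $t\mapsto c(t)$ can be followed by solutions of (\ref{main}) with arbitrary precision.

Our starting point is a theorem of Chambrion \cite{C} on finitely many non-interacting particles with discrete spectrum and a control $v=u(t)W(x)$. Under non-resonance and connectedness assumptions, a small scalar control tracks the moduli of the coordinates of any curve of propagators in the eigenbasis, after a change of time. An example in \cite{C} shows that the phases need not be trackable. Tracking in modulus was later obtained under weaker assumptions in \cite{BCCS,BCS}. With large controls, Beauchard and Pozzoli \cite{BP1,BP2} proved approximate controllability in arbitrarily small time for several one-particle equations, without prescribing the intermediate states.

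The description of the trajectories of (\ref{main}) as $v$ varies is also a basic question of time-dependent density functional theory \cite{RG}. Lampart \cite{L} showed that, for one particle, the set of curves of densities produced from a given state by bounded potentials has empty interior. Lauritsen, Lewin and Oldenburg \cite{LLO1,LLO2} recently studied the inverse problem with Coulomb interaction and real-analytic potentials.

For interacting particles there is a specific difficulty. The control acts on each particle separately, so it cannot by itself change their entanglement, whereas a general curve changes it at an arbitrary rate. We show that this is an obstruction to tracking in the Sobolev space $H^s$ exactly when $s\geq\beta/3$. Below this exponent, the only constraints that survive in the closure of the set of solutions are unitarity and permutation symmetry. No assumption on the spectrum is needed.

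The statement has the same form as Onsager's conjecture for the Euler equation \cite{CET,I}. A flux controlled by the cube of a fractional norm imposes a balance law on regular solutions, and small oscillations at fine scales defeat this law below the critical regularity. We have not found this threshold for (\ref{main}) in the literature.

\subsection{Mathematical framework}

Throughout, $N\geq2$, $0<\beta\leq1$, and $V\in L^2(\R^3)+L^\infty(\R^3)$. All potentials are real. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_s$ for the norm of $H^s=H^s(\R^{3N})$. Scalar products are linear in the second argument. The norm of a tuple is the largest norm of its entries.

If $k$ is a one-particle operator, $k_j$ denotes its action on the variable $x_j$, and $\Gamma(k)=\sum_jk_j$. Put
$$I=\sum_{j<l}|x_j-x_l|^{-\beta},\qquad \mathcal V=\Gamma(V)+I,\qquad H_0=-\Delta+\mathcal V .$$
The operator $H_0$ is self-adjoint on $H^2$ and bounded below, with form domain $H^1$ \cite{RS}. For bounded $v$, Duhamel's formula defines the solutions of (\ref{main}) and the unitary propagator $\Phi_v(t,t')$. We use the following standard facts, which also hold in a cube with Dirichlet conditions.
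\begin{itemize}
\item If $v\in L^1_tW^{1,\infty}_x$, then $\Phi_v$ is bounded on $H^s$ for $0\leq s\leq1$ and depends continuously on $v$, uniformly in time.
\item If $v$ is piecewise $C^1$ in time with values in $L^\infty$, solutions starting in the domain are continuous in the domain and piecewise $C^1$ in $L^2$.
\item The $L^2$ distance between a solution and an approximate solution grows at most by the time integral of the norm of the residual.
\end{itemize}
We also use the interpolation inequality
\begin{equation}\label{interp}
\|\psi\|_s\leq\|\psi\|^{1-s}\|\psi\|_1^s,\qquad 0\leq s\leq1 .
\end{equation}

The permutations $\sigma$ of the particles act unitarily and commute with $\Phi_v$. We call $c=(c_1,\dots,c_r)\in C([0,T],H^s)^r$ \emph{admissible} if all the products $\langle c_i(t),\sigma c_j(t)\rangle$ are independent of $t$. Tuples of solutions with a common control are admissible, and so are their limits. A single curve of symmetric functions, or of antisymmetric functions, is admissible as soon as its $L^2$ norm is constant.

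We denote by $\mathcal D$ the span of the products $\varphi_1\otimes\dots\otimes\varphi_N$ with $\varphi_j\in C_c^\infty(\R^3)$. It is dense in every $H^s$.

Finally, we view $\psi(x_1,x')$, where $x'=(x_2,\dots,x_N)$, as the kernel of a Hilbert--Schmidt operator. Then $\psi\psi^*$ is the reduced density matrix of the first particle. Its \emph{purity} $P(\psi)=\mathrm{tr}\,(\psi\psi^*)^2$ measures the entanglement of this particle with the others.

\subsection{Main results}

\begin{theorem}\label{flex}
Let $0\leq s<\beta/3$, let $c\in C([0,T],H^s)^r$ be admissible, and let $\epsilon>0$.

(i) There are $v\in C_c^\infty((0,T)\times\R^3)$ and solutions $\psi=(\psi_1,\dots,\psi_r)$ of (\ref{main}) with this control such that
\begin{equation}\label{goal}
\sup_{0\leq t\leq T}\|\psi(t)-c(t)\|_s<\epsilon .
\end{equation}
One can impose $\psi(0)=c(0)$ if $s=0$, or if $c(0)\in\mathcal D^r$.

(ii) One can impose $\psi(0)=c(0)$ in every case if $v$ is only required to be smooth on $(0,T]\times\R^3$ and bounded away from $t=0$. Then $\psi\in C([0,T],H^s)^r$ solves (\ref{main}) for $t>0$.
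\end{theorem}

\begin{theorem}\label{scalar}
There is a dense $G_\delta$ set of functions $W\in C_0(\R^3,\R)$, depending only on $N,\beta,V$, with the following property. For all $0\leq s<\beta/3$, all admissible $c\in C([0,T],H^s)^r$ and all $\epsilon>0$, there are a piecewise constant $u:[0,T]\to\R$ and solutions of (\ref{main}) with $v=u(t)W(x)$ that satisfy (\ref{goal}). If $s=0$, one can impose $\psi(0)=c(0)$.
\end{theorem}

The range of $s$ is optimal, including at the endpoint.

\begin{theorem}\label{rigid}
(i) There is a continuous function $F:H^{\beta/3}\to\R$, independent of $V$ and $v$, such that
\begin{equation}\label{fluxbound}
|F(\psi)|\leq C_\beta(N-1)\,\|\psi\|\,\|\psi\|_{\beta/3}^3
\end{equation}
and such that every solution $\psi\in C([0,T],H^{\beta/3})$ of (\ref{main}), with $v$ bounded or as in Theorem \ref{flex}(ii), satisfies
\begin{equation}\label{balance}
P(\psi(T))-P(\psi(0))=\int_0^TF(\psi(t))\,dt .
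\end{equation}

(ii) There are $\epsilon>0$ and a smooth curve $c:[0,1]\to C_c^\infty(\R^{3N})$ of normalized antisymmetric functions with the following property. For every $T$, every solution $\psi$ as in (i), and every map $\tau:[0,T]\to[0,1]$ with $\tau(0)=0$ and $\tau(T)=1$,
$$\sup_t\|\psi(t)-c(\tau(t))\|_{\beta/3}\geq\epsilon .$$
The same is true with symmetric functions.
\end{theorem}

\begin{rem}
Let $U(t)$ be a strongly continuous curve of unitary operators commuting with the permutations, with $U(0)=1$, and let $\varrho$ be a density matrix. The images under $U(t)$ of finitely many eigenvectors of $\varrho$ form an admissible curve. The case $s=0$ therefore gives tracking of $U(t)\varrho U(t)^*$ in trace norm, starting from $\varrho$. Particles with spin are covered by taking the spin components as the entries of $c$.
\end{rem}

\begin{rem}
Unlike the controls of \cite{C}, ours are large, and we give no bound on their size. Theorem \ref{scalar} does not provide an explicit $W$.
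\end{rem}

\subsection{Content of the paper}

Section \ref{SGal} reduces the problem to curves in finite dimensional spaces and introduces Galerkin systems whose controls are arbitrary one-particle matrices. Section \ref{STrack} shows that these systems can produce any Hamiltonian commuting with the permutations. The exponent $\beta/3$ appears there. In Section \ref{SInf} we realize the Galerkin systems by local potentials and prove Theorems \ref{flex} and \ref{scalar}. Section \ref{SNo}, which can be read independently, proves Theorem \ref{rigid}.

\section{Choice of Galerkin approximations}\label{SGal}

In Sections \ref{SGal} to \ref{SInf}, we assume $0\leq s<\beta/3$.

\subsection{Trackable curves}

A curve $\gamma\in C([a,b],H^s)^r$ is \emph{trackable} if, for every $\epsilon>0$, there is $v\in C_c^\infty((a,b)\times\R^3)$ such that $\sup_t\|\Phi_v(t,a)\gamma(a)-\gamma(t)\|_s<\epsilon$.

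\begin{prop}\label{concat}
A uniform limit in $H^s$ of trackable curves with the same initial point is trackable. A continuous concatenation of finitely many trackable curves is trackable.
\end{prop}

\begin{proof}
The first assertion is immediate. For two consecutive curves, choose the control for the second one first, with error less than $\epsilon/2$. Its propagator is bounded on $H^s$ by some $C\geq1$. Then choose the control for the first one with error less than $\epsilon/(2C)$.
\end{proof}

Because of this order of choices, we never need bounds on $\Phi_v$ that are uniform in $v$.

\subsection{Galerkin approximation}

The letter $E$, with or without indices, denotes a finite dimensional subspace of $C_c^\infty(\R^3)$. A curve is \emph{elementary} if its entries take values in some $E^{\otimes N}$ and solve $i\dot\gamma=A(t)\gamma$, where $A(t)$ is Hermitian, commutes with the permutations and is piecewise continuous.

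\begin{prop}\label{elem}
Every admissible curve $c$ is a uniform limit in $H^s$ of elementary curves, which can be taken to start at $c(0)$ if $c(0)\in\mathcal D^r$. It is also a uniform limit of continuous curves that start at $c(0)$ and are elementary on $[\delta,T]$ for each $\delta>0$.
\end{prop}

\begin{proof}
Let $X$ be the span of the vectors $\sigma c_i(0)$. By admissibility, $\sigma c_i(0)\mapsto\sigma c_i(t)$ defines an isometry $C(t):X\to L^2$ that commutes with the permutations. It is continuous in $t$ as a map into $H^s$.

At the nodes of a fine subdivision, approximate $C(t)$ by maps from $X$ to $\mathcal D$. Average these maps over the permutation group so that they commute with it, and interpolate linearly. The resulting map $\tilde C$ is uniformly close to $C$. So is
$$Y=\tilde C(\tilde C^*\tilde C)^{-1/2},$$
a piecewise smooth curve of isometries into some $E^{\otimes N}$. Since $\dot Y^*Y+Y^*\dot Y=0$, the operator
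$$A=i\big(\dot YY^*-Y\dot Y^*-YY^*\dot YY^*\big)$$
is Hermitian and satisfies $i\dot Y=AY$. It commutes with the permutations, so $\gamma=Yc(0)$ is elementary. If $c(0)\in\mathcal D^r$, we keep $C(0)$ at the first node.

For the last assertion, use infinitely many nodes accumulating at $0$, with errors tending to zero.
\end{proof}

Let $I_E$ be the compression of $I$ to $E^{\otimes N}$. The Galerkin system on $E$ is
\begin{equation}\label{gal}
i\dot\psi=\big(I_E+\Gamma(k)\big)\psi,\qquad\psi\in E^{\otimes N},
\end{equation}
where the control $k$ is any Hermitian operator on $E$. The next proposition is proved in Sections \ref{SConf} to \ref{SOne}, independently of Section \ref{STrack}. Its proof only uses $s<1/3$.

\begin{prop}\label{realize}
For every $E$ and every constant $k$, every tuple of solutions of (\ref{gal}) is trackable.
\end{prop}

\section{Tracking properties of the Galerkin approximations}\label{STrack}

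Let $\mathcal A(E)$ be the set of Hermitian operators $A$ on $E^{\otimes N}$ such that $t\mapsto e^{-itA}\Psi$ is trackable on every interval $[0,T]$, for every tuple $\Psi$ in $E^{\otimes N}$. By Proposition \ref{concat} and the Lie product formula, $\mathcal A(E)$ is closed and convex.

\subsection{Amplification of the interaction}

For $e_1,e_2\in E$, put $p^a=|e_a\rangle\langle e_a|$ and $B(e_1,e_2)=\sum_{j\neq l}p^1_jp^2_l$. We produce this interaction, with any strength and either sign, by mixing $e_1$ and $e_2$ weakly with two concentrated orbitals whose joint occupation is nearly resonant. The mechanism is related to Rydberg dressing and antiblockade in atomic physics \cite{JR,APPR}.

\begin{prop}\label{amplify}
For all Hermitian $k$, all $e_1,e_2\in E$ and all real $\alpha$, the operator $A=I_E+\Gamma(k)+\alpha B(e_1,e_2)$ belongs to $\mathcal A(E)$.
\end{prop}

\begin{proof}
By Proposition \ref{realize} we may assume $\alpha\neq0$. Fix unit vectors $\phi_1,\phi_2\in C_c^\infty(\{|x|<1\})$ with disjoint supports, and a point $x_0$ at distance at least $2$ from the supports of the elements of $E$. For $0<\ell<1$, set
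$$f_a=\ell^{-3/2}\phi_a\big((\cdot-x_0)/\ell\big),\qquad E'=E\oplus\C f_1\oplus\C f_2,\qquad\eta=\ell^{\beta/3}.$$
We identify $E'$ with the fixed space $E\oplus\C^2$ and extend $k$ by zero. All the $O(\cdot)$ below are uniform as $\ell\to0$.

Let $q^a=|f_a\rangle\langle f_a|$ and $n_a=\Gamma(q^a)$. Let $\Pi$ be the projection on $E^{\otimes N}=\{n_1=n_2=0\}$, and $\Pi_*$ the projection on $\{n_1=n_2=1\}$. By disjointness of the supports and homogeneity of the interaction,
$$I_{E'}=\eta^{-3}D+R,\qquad D=\kappa_{12}n_1n_2+\tfrac12\sum_a\kappa_{aa}n_a(n_a-1).$$
Here $\kappa_{ab}=\iint|x-y|^{-\beta}|\phi_a(x)|^2|\phi_b(y)|^2\,dx\,dy>0$, $R=O(1)$ and $\Pi R\Pi=I_E$.

Choose real $\mu_1,\mu_2$ with $\mu_1+\mu_2=-\kappa_{12}$ such that the kernel of
$$D_0=D+\mu_1n_1+\mu_2n_2$$
is the range of $\Pi+\Pi_*$. This is possible. On $\{n_1=n_2=n\}$, the value of $D_0$ is a positive multiple of $n(n-1)$. On each of the finitely many sectors with $n_1\neq n_2$, it vanishes for only one value of $\mu_1$.

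Put $b^a=|f_a\rangle\langle e_a|$, $b=b^1+b^2$, $X=\Gamma(b-b^*)$, $g=e^{\eta(b-b^*)}$ and $U=g^{\otimes N}=e^{\eta X}$. With $\delta=-\kappa_{12}^2/\alpha$, we use on $E'$ the control
$$k'=k+g\big(\eta^{-3}(\mu_1q^1+\mu_2q^2)+\eta^{-2}\delta q^1\big)g^* .$$
The conjugated Hamiltonian $G=U^*(I_{E'}+\Gamma(k'))U$ equals
$$G=\eta^{-3}\big(U^*DU+\mu_1n_1+\mu_2n_2\big)+\eta^{-2}\delta n_1+U^*\big(R+\Gamma(k)\big)U .$$
Write it in blocks, with index $0$ for the range of $\Pi$ and index $1$ for its complement. Since $D$ vanishes when $n_1+n_2\leq1$, we have $D\Pi=DX\Pi=0$ and $DX^2\Pi=D\Gamma(b)^2\Pi$. Hence $\Pi U^*DU\Pi=O(\eta^4)$, and
\begin{align*}
G_{00}&=I_E+\Gamma(k)+O(\eta),\\
G_{10}&=\tfrac12\eta^{-1}D\Gamma(b)^2\Pi+O(1),\\
G_{11}&=\eta^{-3}\big(D_0+\eta([D,X]+\delta n_1)+O(\eta^2)\big)_{11}.
\end{align*}
In the last block, the kernel of $D_0$ is the range of $\Pi_*$, and $\Pi_*([D,X]+\delta n_1)\Pi_*=\delta\Pi_*$. Inversion by blocks gives
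$$G_{11}^{-1}=\eta^2\big(\delta^{-1}\Pi_*+O(\eta)\big).$$
Moreover $\frac12\Pi_*D\Gamma(b)^2\Pi=\kappa_{12}Z$, where $Z=\sum_{j\neq l}b^1_jb^2_l\Pi$. The terms of $Z$ have orthogonal ranges, so $Z^*Z=B(e_1,e_2)$. Therefore
$$\tilde A:=G_{00}-G_{01}G_{11}^{-1}G_{10}=A+O(\eta).$$

The map $S=\Pi-G_{11}^{-1}G_{10}$ satisfies $S=\Pi+O(\eta)$ and $GS=\tilde A$. For $\Psi\in E^{\otimes N}$, the curve $Se^{-it\tilde A}\Psi$ thus solves $i\dot\psi=G\psi$ with residual $O(\eta)$. Since $U=1+O(\eta)$, we obtain
$$\sup_{0\leq t\leq T}\big\|e^{-it(I_{E'}+\Gamma(k'))}\Psi-e^{-itA}\Psi\big\|=O(\eta).$$
On $(E')^{\otimes N}$ one has $\|\cdot\|_1\leq C\ell^{-1}\|\cdot\|$. By (\ref{interp}), the error in $H^s$ is $O(\ell^{\beta/3-s})$, which tends to zero. Propositions \ref{realize} and \ref{concat} conclude the proof.
\end{proof}

\subsection{A Lie algebra computation}

Let $\mathcal S(E)$ be the real span of the operators $\Gamma(k)$ and $B(e_1,e_2)$. The products $p^1\otimes p^2$ span the Hermitian operators on $E\otimes E$. Hence $\mathcal S(E)$ contains every two-body Hamiltonian that commutes with the permutations, and in particular $I_E$. By Proposition \ref{amplify} and convexity, $\mathcal A(E)$ contains $I_E+\mathcal S(E)=\mathcal S(E)$.

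The operators $A$ with $\R A\subset\mathcal A(E)$ form a real vector space, by convexity. This space is stable under $(A,A')\mapsto i[A,A']$. Indeed, repeat cycles of duration $h$ made of four arcs of equal duration with generators $\pm4h^{-1/2}A$ and $\pm4h^{-1/2}A'$. For a suitable order of the arcs, the resulting curves converge uniformly to the flow of $i[A,A']$ as $h\to0$, and Proposition \ref{concat} applies.

Thus $\mathcal A(E)$ contains every Hermitian element of the complex Lie algebra $\mathfrak g(E)$ generated by $\mathcal S(E)$. This algebra is stable under adjoints.

\begin{prop}\label{lie}
For every $E_0$, every Hermitian operator on $E_0^{\otimes N}$ that commutes with the permutations belongs to $\mathcal A(E_0)$. Every elementary curve is trackable.
\end{prop}

\begin{proof}
Take an orthogonal sum $E=E_0\oplus E_1\oplus E_2$ with unitary maps $\iota:E_0\to E_1$ and $\iota':E_0\to E_2$. Let $n$ be the number of particles in $E_1\oplus E_2$, and $\Pi_m$ the projection on $\{n=m\}$. Operators on $E_0$ or on $E_0^{\otimes N}$ are extended by zero.

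We have $n^2\in\mathcal S(E)$. For $b:E_0\to E_1\oplus E_2$, the operator $\Gamma(b)\in\mathfrak g(E)$ is the sum of the $\Gamma(b)\Pi_m$, and
$$[n^2,\Gamma(b)\Pi_m]=(2m+1)\Gamma(b)\Pi_m.$$
A Vandermonde argument, as in \cite{C}, shows that $R_b=\Gamma(b)\Pi_0$ lies in $\mathfrak g(E)$. Note that $R_b^*R_{b'}=\Gamma(b^*b')\Pi_0$. In particular $R_{\iota'}^*R_\iota=0$. For operators $A$ on $E_0^{\otimes N}$ and $k$ on $E_0$, it follows that
$$\big[R_\iota A,[R_{\iota'}^*,R_{\iota'k}]\big]=R_\iota A\,\Gamma(k).$$
By induction, $R_\iota A\in\mathfrak g(E)$ for every $A$ in the unital associative algebra generated by the $\Gamma(k)$ on $E_0^{\otimes N}$.

This algebra is the commutant of the permutations, by the classical Schur--Weyl argument. The commutant consists of the symmetric tensors over $\mathrm{End}(E_0)$, so it is spanned by the operators $k^{\otimes N}$. By Newton's identities these are polynomials in the $\Gamma(k^m)$.

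If $A$ is Hermitian and commutes with the permutations, then
$$N^{-1}[R_\iota^*,R_\iota A]=A-N^{-1}R_\iota AR_\iota^*$$
is a Hermitian element of $\mathfrak g(E)$. It preserves $E_0^{\otimes N}$ and coincides there with $A$. This proves the first assertion. The second follows by approximating $A(t)$ by piecewise constant operators and applying Proposition \ref{concat}.
\end{proof}

\section{Infinite dimensional tracking}\label{SInf}

\subsection{Confinement in a cube}\label{SConf}

Let $\Omega$ be either $\R^3$ or an open cube $Q$. The Sobolev inequality in each three-dimensional variable gives, for every $\eta>0$,
\begin{equation}\label{kato}
\|\mathcal V\Theta\|_{L^2(\Omega^N)}\leq\eta\|\Theta\|_{H^2(\Omega^N)}+C_\eta\|\Theta\|_{L^2(\Omega^N)},
\end{equation}
with no boundary condition on $\Theta$. The Dirichlet realization $H_Q$ of $-\Delta+\mathcal V$ therefore has domain $H^2\cap H^1_0(Q^N)$. We put $H_{\R^3}=H_0$. When we speak of tracking, functions on $Q^N$ are extended by zero.

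\begin{prop}\label{walls}
Let $v$ be smooth on $[0,T]\times\R^3$. Every tuple of solutions of $i\dot\psi=(H_Q+\Gamma(v))\psi$ with initial data in $D(H_Q)$ is trackable.
\end{prop}

\begin{proof}
We may assume that $v$ has compact support in space. Let $\chi_m\in C_c^\infty(\R^3\setminus\overline Q)$ be nonnegative and increase to $1$ on $\R^3\setminus\overline Q$. Let $\psi_m$ solve (\ref{main}) with control $v+m\chi_m$ and initial datum $\psi(0)$.

The total energy of $\psi_m$ is initially independent of $m$, and its derivative is $\langle\psi_m,\Gamma(\partial_tv)\psi_m\rangle$. Hence $\|\psi_m\|_1$ and $m\langle\psi_m,\Gamma(\chi_m)\psi_m\rangle$ are uniformly bounded. For any sequence $t_m$, every weak limit in $H^1$ of $\psi_m(t_m)$ then vanishes outside $Q^N$. By compactness of the trace, $\psi_m\to0$ in $L^2(\partial(Q^N))$, uniformly in time. Green's formula gives
$$\Big|\frac d{dt}\langle\psi,\psi_m\rangle\Big|\leq C\|\psi\|_{H^2(Q^N)}\|\psi_m\|_{L^2(\partial(Q^N))}.$$
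As the $L^2$ norms are conserved, $\psi_m\to\psi$ uniformly in $L^2$, and in $H^s$ by (\ref{interp}). Finally, for fixed $m$, we cut off the control near $t=0$ and $t=T$. This is a small change in $L^1_tW_x^{1,\infty}$.
\end{proof}

\subsection{Averaging in Sobolev norms}

We need a version of the perturbed test function method that gives convergence in $H^s$. When $\Omega=Q$, an affine change of space and time, which preserves (\ref{kato}), reduces the computations to $Q=(0,\pi)^3$. We then put $M=(\R/2\pi\Z)^3$ and represent functions on $Q$ by their odd periodic extensions. When $\Omega=\R^3$, we put $M=\R^3$. Let $L=-\Delta-i\partial_t$, acting on one particle.

\begin{prop}\label{average}
Let $0<\rho\leq1$, and let $k(t)$ be a piecewise constant family of bounded self-adjoint operators on $L^2(\Omega)$. For an unbounded set of $\lambda\geq1$, suppose that the following are given on each interval where $k$ is constant.
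\begin{itemize}
\item[(a)] A smooth potential $v_\lambda$, with bounded derivatives, such that $\|\nabla^jv_\lambda\|_\infty=O(\lambda^{\rho+j})$ for $j=0,1,2$.
\item[(b)] An operator $J(t)=1+\lambda^{-\rho}\sum_\nu e_\nu B_\nu$, with a fixed number of terms, which preserves odd functions if $\Omega=Q$. The $e_\nu$ are plane waves on $\R\times M$. The $B_\nu$ are independent of time and bounded on $L^2(M)$ and $H^2(M)$, uniformly in $\lambda$.
\end{itemize}
Assume that $R=[L,J]+v_\lambda J-Jk$ is $O(\lambda^{-\rho})$ from $H^2\cap H^1_0(\Omega)$ to $L^2(\Omega)$. Let $\Psi$ and $\psi$ be the solutions with Hamiltonians $H_\Omega+\Gamma(k)$ and $H_\Omega+\Gamma(v_\lambda)$, and with the same fixed initial datum in $D(H_\Omega)$. Then
$$\sup_{0\leq t\leq T}\|\psi(t)-\Psi(t)\|_s=O\big(\lambda^{s-\rho(1-s)}\big).$$
\end{prop}

\begin{proof}
The curve $\Psi$ is bounded in $H^2(\Omega^N)$. On each interval,
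$$\big(H_\Omega+\Gamma(v_\lambda)-i\partial_t\big)J^{\otimes N}\Psi=\sum_jR_j\prod_{l\neq j}J_l\,\Psi+[\mathcal V,J^{\otimes N}-1]\Psi .$$
The operator $J^{\otimes N}-1$ is a finite sum of terms $O(\lambda^{-\rho})\,eB$, where $|e|=1$ and $B$ is uniformly bounded on $L^2(M^N)$ and $H^2(M^N)$. Since $|\mathcal VeB\Psi|=|\mathcal VB\Psi|$, inequality (\ref{kato}) shows that the residual is $O(\lambda^{-\rho})$ in $L^2$. Summing over the intervals, we find that $z=\psi-\Psi$ satisfies $\|z\|=O(\lambda^{-\rho})$.

Let $\mathcal E=\langle\psi,(H_\Omega+C_0)\psi\rangle$, with $C_0$ so large that $\mathcal E$ is comparable to $\|\psi\|_1^2$. With $\mathbf v=\Gamma(v_\lambda)$, we have $\dot{\mathcal E}=2\,\mathrm{Im}\int\psi\,\nabla\mathbf v\cdot\nabla\bar\psi$. An integration by parts gives
$$\int\psi\,\nabla\mathbf v\cdot\nabla\bar\psi=\int z\,\nabla\mathbf v\cdot\nabla\bar\psi+\int\Psi\,\nabla\mathbf v\cdot\nabla\bar\Psi-\int\bar z\;\mathrm{div}(\Psi\nabla\mathbf v).$$
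The three terms are $O(\lambda\sqrt{\mathcal E})$, $O(\lambda^{1+\rho})$ and $O(\lambda^2)$. Thus $\dot{\mathcal E}\leq C(\mathcal E+\lambda^2)$, and $\|z\|_1=O(\lambda)$. We conclude by (\ref{interp}).
\end{proof}

\subsection{Tracking with arbitrary one-particle operators}\label{SOne}

Let $\mathcal K$ be the set of bounded self-adjoint operators $k$ on $L^2(Q)$ such that $t\mapsto e^{-it(H_Q+\alpha\Gamma(k))}\Psi$ is trackable on every interval $[0,T]$, for all real $\alpha$ and all tuples $\Psi$ in $D(H_Q)$. Let $\mathcal K_1$ consist of the elements of $\mathcal K$ that are bounded on $H_0^1(Q)$. By Proposition \ref{walls}, $\mathcal K_1$ contains the potentials that are smooth on $\overline Q$.

\begin{prop}\label{onebody}
Every bounded self-adjoint operator on $L^2(Q)$ belongs to $\mathcal K$.
\end{prop}

\begin{proof}
\emph{Step 1: resolvents.} Let $y$ be one of the three coordinates, $D=-i\partial_y$, and $\mu\in\R\setminus\Z$. We show that $(\mu^2-D^2)^{-1}\in\mathcal K_1$. As in \cite{BMP}, the sign of a second order effect is chosen by placing the driving frequency on one side of a resonance.

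For $\lambda\in\N$ and integers $a,b$, let $e_{a,b}=\exp\big(ia\lambda y-ib(\lambda^2+2\lambda\mu)t\big)$. For a Fourier multiplier $m(D)$,
\begin{equation}\label{comm}
[L,e_{a,b}\,m(D)]=e_{a,b}\big((a^2-b)\lambda^2+2\lambda(aD-b\mu)\big)m(D).
\end{equation}
Given $A>0$, set
$$v_\lambda=A\lambda^{1/2}\sum_{a,b=\pm1}e_{a,b},\qquad S=\frac A2\lambda^{-1/2}\sum_{a=\pm1}e_{a,1}(\mu-aD)^{-1}.$$
By (\ref{comm}), $[L,S]$ cancels the terms of $v_\lambda$ with $b=1$. The coefficient of $e_{0,0}$ in $v_\lambda S$ is
$$k=A^2\mu(\mu^2-D^2)^{-1}.$$
Hence $[L,S]+v_\lambda(1+S)-k$ is a sum of terms $\lambda^\theta e_{a,b}\,m(D)$, where $\theta\in\{0,\frac12\}$, $m$ is bounded and independent of $\lambda$, and $(a,b)$ is one of $(\pm1,-1)$, $(\pm2,0)$, $(0,2)$, $(\pm2,2)$. In all these cases $a^2\neq b$.

Let $S'$ be the sum of the corresponding terms $-\lambda^{\theta-2}(a^2-b)^{-1}e_{a,b}\,m(D)$, and let $J=1+S+S'$. This operator commutes with the coordinate reflections, so it preserves odd functions. By (\ref{comm}), $R=[L,J]+v_\lambda J-Jk$ is $O(\lambda^{-1/2})$ from $H^1$ to $L^2$. Proposition \ref{average} applies with $\rho=1/2$. The error is $O(\lambda^{(3s-1)/2})$, which tends to zero. Changing $\mu$ to $-\mu$ changes the sign of $k$, and $A$ is arbitrary. The claim follows from Propositions \ref{walls} and \ref{concat}.

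\emph{Step 2: strong limits.} If a bounded sequence in $\mathcal K$ converges strongly, the corresponding solutions converge uniformly in $L^2$ and stay bounded in $D(H_Q)$. By (\ref{interp}), the limit belongs to $\mathcal K$.

\emph{Step 3: sums and brackets.} Let $k,k'\in\mathcal K_1$, and let $k''$ be $k+k'$ or $i[k,k']$. For small $h$, there is a product $G_h$ of at most four factors $e^{-i\alpha\Gamma(k)}$ or $e^{-i\alpha\Gamma(k')}$, with $|\alpha|\leq\sqrt h$, such that
$$G_h=1-ih\Gamma(k'')+O(h^{3/2})$$
as operators on $H_0^1(Q^N)$. The group $e^{-itH_Q}$ is strongly continuous and isometric on this space, for the form norm. By Trotter's formula,
$$(e^{-ihH_Q}G_h)^m\Psi-e^{-imh(H_Q+\Gamma(k''))}\Psi\longrightarrow0$$
in $H_0^1$ as $h\to0$, uniformly for $mh\leq T$.

In each time slot of length $h$, replace a factor $e^{-i\alpha\Gamma(k)}$ by the flow of $H_Q+\tau^{-1}\alpha\Gamma(k)$ during a time $\tau$, and likewise for $k'$. Use the flow of $H_Q$ for the rest of the slot. The resulting curve stays in $D(H_Q)$ and is trackable, by concatenation. As $\tau\to0$, the Dyson series shows that $e^{-i\theta(\tau H_Q+\alpha\Gamma(k))}\to e^{-i\theta\alpha\Gamma(k)}$ strongly on $H_0^1$, uniformly for $\theta\in[0,1]$. The limit is $1+O(\sqrt h)$ in operator norm. Letting $\tau\to0$ and then $h\to0$, we get uniform convergence on $[0,T]$ to the flow of $H_Q+\Gamma(k'')$. The same applies to real multiples of $k''$, so $k''\in\mathcal K_1$.

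\emph{Step 4: all operators.} Let $\phi_n$, for $n\in\{1,2,\dots\}^3$, be the sine basis of $L^2(Q)$. Let $p_{j,m}$ be the projection on the span of the $\phi_n$ with $n_j=m$. It is the limit of $(\mu^2-m^2)(\mu^2-D^2)^{-1}$ as $\mu\to m$, where $D$ acts on the $j$th coordinate. So $p_{j,m}\in\mathcal K_1$.

The complex span $\mathfrak k$ of $\mathcal K_1$ is a Lie algebra. If $p,p'\in\mathfrak k$ are orthogonal projections with $pp'=0$ and if $Y\in\mathfrak k$, then $pYp'\in\mathfrak k$, because
$$[p,[p',Y]]=-(pYp'+p'Yp),\qquad[p,pYp'+p'Yp]=pYp'-p'Yp .$$
Apply this successively in the three coordinates, starting from the potential $Y=\phi_n\phi_{n'}$. We get $|\phi_n\rangle\langle\phi_{n'}|\in\mathfrak k$ whenever $n$ and $n'$ differ in every coordinate. One more bracket, through an index that differs from both in every coordinate, shows that $\mathfrak k$ contains all finite matrices of trace zero.

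Every bounded self-adjoint operator is the strong limit of a bounded sequence of Hermitian matrices of this kind: subtract from each finite section a copy of it carried by later basis vectors. Step 2 ends the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{realize}]
We use a strong coupling, or Zeno, limit \cite{FP}. Choose $Q$ with $E\subset C_c^\infty(Q)$, and let $\pi$ be the orthogonal projection on $E$. Extend $k$ by zero and put
$$H=H_Q+\Gamma\big(k-\pi(-\Delta+V)\pi\big),\qquad n=\Gamma(1-\pi).$$
The compression of $H$ to $E^{\otimes N}$ is $G=I_E+\Gamma(k)$. The operator $n\geq0$ has kernel $E^{\otimes N}$ and is invertible on the orthogonal complement. Given $\eta>0$, by density there is a linear map $Z:E^{\otimes N}\to D(H_Q)$ with $\|H-G+nZ\|\leq\eta$ on $E^{\otimes N}$.

For a unit vector $\Psi\in E^{\otimes N}$, the curve $(1+Z/m)e^{-itG}\Psi$ solves the equation with Hamiltonian $H+mn$, with residual at most $\eta+C_\eta/m$. Hence $e^{-it(H+mn)}\Psi\to e^{-itG}\Psi$ in $L^2$ as $m\to\infty$, uniformly on $[0,T]$. These curves are bounded in $H^1$, because their conserved energy is independent of $m$ and $n\geq0$. So they converge in $H^s$. Tuples of them are trackable by Proposition \ref{onebody}, and Proposition \ref{concat} concludes the proof.
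\end{proof}

\subsection{Adjustment of the initial state}

\begin{proof}[Proof of Theorem \ref{flex}]
Assertion (i) follows from Propositions \ref{elem} and \ref{lie}. When $s=0$, replacing $\psi(0)$ by $c(0)$ at most doubles the error, by unitarity.

For (ii), let $\gamma$ be close to $c$ as in the last assertion of Proposition \ref{elem}. Let $t_m=2^{-m}T$ and $\eta>0$. We define $v$ backwards in time. Once it is defined on $[t_m,T]$, let $C_m\geq1$ bound the operators $\Phi_v(t,t_m)$, $t\geq t_m$, on $H^s$. Choose $v\in C_c^\infty((t_{m+1},t_m)\times\R^3)$ that tracks $\gamma$ on $[t_{m+1},t_m]$ with error at most $2^{-m}\eta/C_m$.

The solutions $\psi^m(t)=\Phi_v(t,t_{m+1})\gamma(t_{m+1})$ satisfy $\|\psi^m-\psi^{m-1}\|_s\leq2^{-m}\eta$ on $[t_m,T]$. They converge to a solution $\psi$ on $(0,T]$, and $\|\psi-\gamma\|_s\leq2^{1-m}\eta$ on $[t_{m+1},t_m]$. Thus $\psi(t)\to c(0)$ in $H^s$ as $t\to0$, and (\ref{goal}) holds for small $\eta$.
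\end{proof}

\subsection{Reduction to one scalar control}

\begin{proof}[Proof of Theorem \ref{scalar}]
Curves can be prolonged by constants, so we may take $T$ to be an integer. By Proposition \ref{elem} it suffices to approximate elementary curves, and for these we may increase $s$ to a rational number less than $\beta/3$. By separability, only countably many choices of $s$, of an elementary curve $c$ and of $\epsilon$ need to be treated.

For such a choice, let $\mathcal O$ be the set of $W$ for which some piecewise constant $u$ gives (\ref{goal}) with $\psi(0)=c(0)$. For fixed $u$, the solution depends continuously on $W$ in $L^2$ and is locally bounded in $H^2$. So $\mathcal O$ is open. By Baire's theorem, it remains to approximate any $W_0\in C_c^\infty(\R^3,\R)$ by elements of $\mathcal O$.

Take a control given by Theorem \ref{flex}(i) with $\psi(0)=c(0)$, and approximate it by one that is piecewise constant in time. Each of its values $f$ is the mean of $\frac12(f+\chi)^2$ and $-\frac12(f-\chi)^2$, where $\chi\in C_c^\infty$ equals $1$ on the support of $f$. By Trotter's formula in $H^1$, we may assume that the control takes only the values $\pm w_q^2$, for some real $w_1,\dots,w_n\in C_c^\infty(\R^3)$. We then replace each value $\pm w_q^2$ by
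$$k=A^2\sum_{a=1}^n\frac{4a^2w_a^2}{\tau^2-a^4},\qquad A^2=\frac{|\tau^2-q^4|}{4q^2},$$
where $\tau$ is irrational and close to $q^2$, on the side given by the sign. This is a small change in $W^{1,\infty}$, so (\ref{goal}) still holds for the piecewise constant potential $k(t)$.

We obtain $k$ as a ponderomotive potential. Fix a small $\eta>0$ and a coordinate $y$, put $w_0=W_0/\eta$, and set
$$W_\lambda=W_0+2\eta\sum_{a=1}^nw_a\cos(a\lambda y),\qquad u_\lambda=2\eta^{-1}A\lambda\cos(\lambda^2\tau t).$$
The numbers $A$ and $\tau$ depend on the time interval, but $W_\lambda$ does not. With $e_{a,b}=\exp(ia\lambda y-ib\lambda^2\tau t)$, we have $v_\lambda:=u_\lambda W_\lambda=A\lambda\sum w_{|a|}e_{a,b}$, the sum being over $|a|\leq n$ and $b=\pm1$. Let
$$S=-A\lambda^{-1}\sum_{|a|\leq n,\ b=\pm1}(a^2-b\tau)^{-1}w_{|a|}e_{a,b}.$$
For a time-independent operator $B$ and $D=-i\partial_y$,
$$[L,e_{a,b}B]=e_{a,b}\big((a^2-b\tau)\lambda^2B+2a\lambda DB+[-\Delta,B]\big).$$
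The coefficient of $e_{0,0}$ in $v_\lambda S$ is $k$. As operators from $H^2$ to $L^2$, we therefore have
$$[L,S]+v_\lambda(1+S)-k=\sum_{(a,b)\neq(0,0)}e_{a,b}B_{a,b}+O(\lambda^{-1}).$$
The sum is finite, and the $B_{a,b}$ are differential operators of order at most one, with $C_c^\infty$ coefficients independent of $\lambda$. Let $\pi_\lambda$ be the Fourier projection on $\{|\xi|\leq\lambda\}$, and put
$$J=1+S-\lambda^{-2}\sum_{(a,b)\neq(0,0)}(a^2-b\tau)^{-1}e_{a,b}B_{a,b}\pi_\lambda .$$
The denominators are nonzero because $\tau$ is irrational. The operator $B_{a,b}\pi_\lambda$ is $O(\lambda)$ on $L^2$ and on $H^2$. From $H^2$ to $L^2$, the operator $B_{a,b}(1-\pi_\lambda)$ is $O(\lambda^{-1})$, while $B_{a,b}$, $DB_{a,b}$ and $[-\Delta,B_{a,b}]$ are bounded. Hence Proposition \ref{average} applies with $\Omega=\R^3$ and $\rho=1$. The error is $O(\lambda^{2s-1})$, which tends to zero.

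For a large fixed $\lambda$, approximate $u_\lambda$ in $L^1$ by piecewise constant functions. This shows that $W_\lambda\in\mathcal O$. Since $\|W_\lambda-W_0\|_\infty\leq2\eta\sum_{a\geq1}\|w_a\|_\infty$, the set $\mathcal O$ is dense. The assertion on initial data for $s=0$ follows from unitarity.
\end{proof}

\section{Tracking in $H^{\beta/3}$ is impossible}\label{SNo}

In this section $s=\beta/3$. For bounded interactions, bounds on entangling rates that are independent of local controls are classical, see \cite{B}. To treat a singular interaction, we use the fact that the gradient of the purity has derivatives in two particles at once. Mixed derivatives and Hardy inequalities are also central to the regularity theory of electronic wave functions \cite{Y}.

Put $\mathcal N(\psi)=\psi\psi^*\psi$, so that $dP(\psi)\xi=4\,\mathrm{Re}\langle\mathcal N(\psi),\xi\rangle$. Let $I_1=\sum_{l\geq2}|x_1-x_l|^{-\beta}$, and let $\mathcal Z$ be the Hilbert tensor product $H^s(\R^3)\otimes H^s(\R^{3N-3})$.

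\begin{prop}\label{hardy}
One has
$$\|\psi_1\psi_2^*\psi_3\|_{\mathcal Z}\leq\|\psi_1\|_s\|\psi_2\|\,\|\psi_3\|_s,\qquad\int I_1|\Theta||\psi|\leq C_\beta(N-1)\|\Theta\|_{\mathcal Z}\|\psi\|_s .$$
\end{prop}

\begin{proof}
In the product $\psi_1\psi_2^*\psi_3$, derivatives in $x_1$ fall on the first factor and derivatives in $x'$ on the last one. The first inequality follows because the Hilbert--Schmidt norm is submultiplicative.

Recall Hardy's inequality \cite{H}: $\||x|^{-a}f\|\leq C_a\|(-\Delta)^{a/2}f\|$ on $\R^3$, for $0\leq a<3/2$. It gives $\||x_1-x_l|^{-s}\psi\|\leq C\|\psi\|_s$. Split $\Theta$ in Fourier variables according to whether $|\xi_1|\leq|\xi_l|$ or not. Apply Hardy's inequality with $a=2s$, in $x_1$ to the first part and in $x_l$ to the second. Since $\min(|\xi_1|,|\xi_l|)^{2s}\leq|\xi_1|^s|\xi_l|^s$, we get
$$\||x_1-x_l|^{-2s}\Theta\|\leq C\|\Theta\|_{\mathcal Z}.$$
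As $3s=\beta$, the Cauchy--Schwarz inequality gives the second estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
(i) By Proposition \ref{hardy},
$$F(\psi)=4\,\mathrm{Im}\int I_1\,\overline{\mathcal N(\psi)}\,\psi$$
is continuous on $H^s$ and satisfies (\ref{fluxbound}).

Suppose that a self-adjoint operator $A$ acts only on $x_1$, or only on $x'$, and that $\psi\in D(A)$. Then
\begin{equation}\label{cancel}
\mathrm{Im}\langle\mathcal N(\psi),A\psi\rangle=0 .
\end{equation}
Indeed, $\mathcal N(\psi)=(\psi\psi^*)\psi=\psi(\psi^*\psi)$ is the image of $\psi$ under a bounded self-adjoint operator acting on the other group of variables, and that operator commutes with $A$.

Write $H_0=h_1+H'+I_1$, where $h=-\Delta+V$ and $H'$ is the Hamiltonian of the particles $2,\dots,N$. Let $S_\eta=e^{-\eta h}\otimes e^{-\eta H'}$. Both $h$ and $H'$ have domain $H^2$. So $S_\eta$ maps $L^2$ into $H^2$ and, by interpolation, tends strongly to the identity on $H^s$ and on $\mathcal Z$ as $\eta\to0$.

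Assume first that $v$ is bounded. Then $\psi_\eta=S_\eta\psi$ is Lipschitz in $L^2$, and
$$i\dot\psi_\eta=(h_1+H')\psi_\eta+S_\eta\big(I_1+\Gamma(v)\big)\psi,$$
where $S_\eta I_1$ denotes the bounded operator $(I_1S_\eta)^*$. By (\ref{cancel}),
$$P(\psi_\eta(T))-P(\psi_\eta(0))=4\int_0^T\mathrm{Im}\int\big(I_1+\Gamma(v)\big)\,\overline{S_\eta\mathcal N(\psi_\eta)}\,\psi\;dx\,dt .$$
As $\eta\to0$, $S_\eta\mathcal N(\psi_\eta)\to\mathcal N(\psi)$ in $\mathcal Z$, uniformly in time. We pass to the limit by Proposition \ref{hardy}. The term containing $\Gamma(v)$ disappears by (\ref{cancel}), and (\ref{balance}) follows. If $v$ is bounded only away from $t=0$, apply this on $[\delta,T]$ and let $\delta\to0$.

(ii) Take unit vectors $\varphi_1,\dots,\varphi_N\in C_c^\infty(\R^3)$ with disjoint supports. Let $\Psi_\theta$ be the normalized antisymmetrization, or symmetrization, of
$$\Xi_\theta=e^{-i\theta I}\varphi_1\otimes\dots\otimes\varphi_N .$$
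This is a smooth curve in $C_c^\infty(\R^{3N})$, and $\frac d{d\theta}P(\Psi_\theta)=F(\Psi_\theta)$ by (\ref{cancel}).

Since the supports are disjoint, $\Psi_\theta\Psi_\theta^*$ is $1/N$ times the direct sum of the $N$ one-particle reduced density matrices of $\Xi_\theta$. Hence $P(\Psi_\theta)\leq1/N$, with equality only if $\Xi_\theta$ is a product. Equality holds for $\theta=0$. It fails for $\theta\neq0$, because the matrix $\nabla_{x_1}\nabla_{x_2}I$ does not vanish. So there is an interval $[\theta_0,\theta_1]$ on which $F(\Psi_\theta)<0$.

Let $c$ run along this arc backwards: $c(t)=\Psi_{\theta_1-t(\theta_1-\theta_0)}$. Then $F<0$ along $c$, while $P(c(1))>P(c(0))$. Suppose that a solution satisfies $\|\psi(t)-c(\tau(t))\|_s<\epsilon$ for all $t$. If $\epsilon$ is small, depending only on $c$, the continuity of $F$ and $P$ gives $F(\psi(t))<0$ for all $t$ and $P(\psi(T))>P(\psi(0))$. This contradicts (\ref{balance}).
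\end{proof}

\begin{rem}
Along the curve of (ii), the modulus $|c(t,x)|$ is independent of $t$, and only the phase moves. By Theorem \ref{flex}, this same curve is a limit of solutions in every $H^s$ with $0\leq s<\beta/3$.
\end{rem}

\end{document}
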